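# Approximation Schemes for Minimizing the Charging Cycles of Multiple Storage Devices in Peak Shaving

Claude

*Autonomous unpublished manuscript*

**Abstract:** A system of storage devices has to keep the flow through a grid asset within given bounds while switching between charging and discharging as rarely as possible. Van der Klauw, Hurink and Smit solved this problem for one device, proved it NP-hard for two or more, and left its approximation open. We give two approximation schemes for their model of lossless devices and a known load, allowing unequal ratings. The first handles any number of devices. It meets the grid bounds exactly with at most $1+\varepsilon$ times the optimal number of switches, provided each device may exceed its power limit and state of charge range by a fraction $\varepsilon$. For fixed $\varepsilon$, its running time is quasi-polynomial in the input length $n$ and the ratio of the largest to the smallest rating. Without this margin, approximation within $n^{1-\gamma}$ is NP-hard for every $\gamma\in(0,1)$. The second scheme handles any fixed number of devices, needs no margin and runs in time $n^{O(1/\varepsilon)}$. Under the exponential time hypothesis, this exponent is optimal up to a constant factor, already for two equal devices.

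**Keywords:** electrical energy storage; peak shaving; device aging; charging cycles; approximation scheme

## 1. Introduction

Peaks from local generation and electrified demand can overload cables and transformers. Storage can absorb these peaks, but it wears in the process, so its value depends on how it is scheduled. Moreover, the storage behind a transformer often consists of several devices of different sizes. The operator must then decide how to divide the work among them.

Nykamp *et al.* [1] measured wear by charging cycles, that is, by switches between charging and discharging, and minimized it with a mixed-integer linear program. Van der Klauw *et al.* [2] named this problem *minCC*. They gave a polynomial time algorithm for one device, proved NP-hardness for two or more, and left approximation for future work. We know of no published approximation guarantee for several devices.

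Other work on storage has different objectives. Shi *et al.* [3] control one battery under a convex cycle depth cost, and Srinivasa *et al.* [4] apply reinforcement learning to the aging of a fleet. Zachary *et al.* [5] schedule unequal stores without counting switches. In integer optimal control, Sager and Zeile [6] and Bestehorn *et al.* [7] round a given relaxed control under switching limits or costs.

The closest approximation schemes concern fixed charges. Van Hoesel and Wagelmans [8] treat lot-sizing with one stock, and Chen *et al.* [9] treat transportation from a fixed number of sources. Our problem has several stocks that are bounded at all times. Its cost also differs from a fixed charge: a direction can be kept indefinitely for free, but it excludes the opposite direction.

Let $n$ be the input length and $\Delta$ the largest capacity divided by the smallest power limit. For lossless devices and a known load, we prove the following.

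- For any number of devices, $1+\varepsilon$ times the optimal number of switches is attainable in time $\exp((\varepsilon^{-1}\log(n\Delta))^{O(1)})$, if the devices have a margin $\varepsilon$ on their ratings (Theorem 6).
- For any fixed number of devices, the same factor is attainable without a margin in time $n^{O(1/\varepsilon)}$ (Theorem 14).
- With neither a margin nor a bound on the number of devices, the factor $n^{1-\gamma}$ is NP-hard for every $\gamma\in(0,1)$ (Theorem 1).
- Under the exponential time hypothesis (ETH), no scheme without a margin runs in time $f(\varepsilon)n^{o(1/\varepsilon)}$, even for two equal devices (Theorem 2).

We use several known ideas. Relaxing capacities and counting rounded types follows Hochbaum and Shmoys [10]. Two batteries that alternate between a charging and a discharging role appear in wind power dispatch [11]. The second scheme draws on partial enumeration [12], layering [13] and region growing [14]. Salmasi *et al.* [15] give related decompositions of directed graphs of bounded pathwidth for one length function, whereas we need one cut that works at all scales.

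Section 2 gives the model and Section 3 the lower bounds. Sections 4 and 5 develop the two schemes and can be read independently. Section 6 concludes.

## 2. Model Description

We use the model of [2], with devices $i=1,\dots,I$ and time intervals $t=1,\dots,T$. A schedule specifies the energy $s_{i,t}$ charged into device $i$ in interval $t$, where negative values mean discharging. The state of charge (SoC) is $x_{i,t}=x_{i,0}+\sum_{\tau\le t}s_{i,\tau}$. A schedule is *feasible* if, for all $i$ and $t$,

$$A_t\le \sum_i s_{i,t}\le B_t, \tag{1}$$

$$|s_{i,t}|\le P_i, \tag{2}$$

$$0\le x_{i,t}\le C_i. \tag{3}$$

Here $A_t$ and $B_t$ are the predicted flow through the asset minus its upper and lower limit, respectively. All data are integers in binary. We assume $1\le P_i\le C_i$, since a larger power cannot be used, and put $\Delta=\max_i C_i/\min_i P_i$. Feasibility can be decided by a linear program (LP), so we consider feasible instances.

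The *mode* $\mu_{i,t}\in\{-1,1\}$ is the sign of $s_{i,t}$, or the previous mode if $s_{i,t}=0$. The initial modes are given. A *switch* is a pair $(i,t)$ with $\mu_{i,t}\ne\mu_{i,t-1}$. Problem *minCC* asks for a feasible schedule with the least number of switches, denoted OPT.

The *throughput* of a device is $\sum_t|s_{i,t}|$. We use two simple facts.

- If signs $\mu'_{i,t}$ start at the initial mode and satisfy $\mu'_{i,t}s_{i,t}\ge0$, then the device switches at most as often as these signs change.
- A device with $K$ switches whose SoC stays in an interval of length $C$ has throughput at most $(K+1)C$.

## 3. Complexity Results

We first show which guarantees are out of reach.

**Theorem 1.** *For every $\gamma\in(0,1)$, approximating minCC within $n^{1-\gamma}$ is NP-hard when $I$ is part of the input, even if $\Delta\le4T$.*

**Proof.** The partition problem remains NP-hard when its numbers $b_1,\dots,b_I$ lie within a factor of two of each other. Indeed, each original number $a$ can be replaced by the two numbers $M+a$ and $M$, where $M$ exceeds the original total.

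Put $Z=\sum_i b_i$, $P_i=2b_i$, $C_i=2TP_i$ and $x_{i,0}=TP_i$. Require the total flow to be $Z$ in odd intervals and $-Z$ in even ones. The schedule $s_{i,t}=\pm b_i$ is feasible.

If a partition exists, one side charges at full power in the odd intervals and the other discharges at full power in the even ones. Hence $\mathrm{OPT}\le I$.

Conversely, suppose all modes agree in two consecutive intervals. Then the devices of each mode have total power at least $Z$. As $\sum_iP_i=2Z$, they form a partition. Without a partition, therefore, $\mathrm{OPT}\ge T-1$. Taking $T$ to be a sufficiently high power of the length of the partition instance proves the claim. □

**Theorem 2.** *Under ETH, minCC with two equal devices has no $(1+\varepsilon)$-approximation scheme with running time $f(\varepsilon)n^{o(1/\varepsilon)}$.*

**Proof.** Consider the question of whether exactly $k$ of the positive integers $b_1,\dots,b_r$ sum to $Z$. Put $S=\sum_j b_j$ and $P=S+Z$. Both devices have power $P$ and capacity $C=(r+4k+1)P$, and both start in charging mode. Their initial free capacities are

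$$C-x_{1,0}=rP+Z,\qquad C-x_{2,0}=(r+4k)P+S-2Z.$$

For each $j$ there are three intervals, with $A_t=-b_j,\ b_j,\ 2P$. The first two form *window* $j$. At the end come $2k$ intervals with $A_t=2P$. All $B_t$ equal $2P$.

Outside the windows, both devices must charge at full power. Over all windows, device 1 can therefore gain at most $Z-2kP$, and the two devices together at most $S-Z$.

Suppose a set $J$ of $k$ indices has sum $Z$. In a window $j\in J$, give the devices the flows $(-P,b_j-P)$ and $(P-b_j,P)$. In the other windows, give them $(0,0)$ and $(0,b_j)$. Both devices end full, and device 2 never discharges. Device 1 starts above $2kP$, discharges at most $2kP$ in total, and charges $2kP$ in the last $2k$ intervals. The schedule is thus feasible, with $2k$ switches.

Conversely, take a feasible schedule with at most $2k+1$ switches. Each window in which a device discharges costs that device two switches. Let $J$ be the set of windows in which device 1 discharges, so $|J|\le k$. It gains at least $b_j-2P$ in such a window, whence

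$$\sum_{j\in J}b_j+2P(k-|J|)\le Z.$$

So $|J|=k$, the sum over $J$ is at most $Z$, and device 2 never discharges. The joint gain in window $j$ is at least $0$ for $j\in J$ and at least $b_j$ otherwise. The sum over $J$ is therefore also at least $Z$. Thus, a scheme with $\varepsilon=1/(2k)$ answers the question.

We finish with the splitting argument known for $k$-SUM [16]. By sparsification [17] and the standard reduction, ETH gives a $c>0$ such that subset sum on $\nu$ numbers of $O(\nu)$ bits cannot be solved in time $O(2^{c\nu})$. Split the numbers into $k$ nearly equal parts and list all partial sums of each part. Add leading digits that force one choice from each list. This gives an instance as above of length $2^{\nu/k}\nu^{O(1)}$. For a large constant $k$, the supposed scheme contradicts the bound. □

## 4. Minimization of Charging Cycles for Any Number of Devices

In view of Theorem 1, we relax the ratings slightly. The grid bounds remain exact.

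**Definition 3.** A schedule is *feasible with margin $\varepsilon$* if it satisfies (1), $|s_{i,t}|\le(1+\varepsilon)P_i$ and $-\varepsilon C_i\le x_{i,t}\le(1+\varepsilon)C_i$ for all $i$ and $t$.

Rounding every SoC in every interval does not lead to a scheme. A coarse grid accumulates too much error, and a fine grid gives exponentially many states. We instead make the error of each device proportional to its throughput, and let a few reserved devices absorb it.

### 4.1. Key Observations

The first lemma describes the reserve.

**Lemma 4.** *Take an even number $k$ of devices with power $P$ and capacity $C$, and put $\rho=\varepsilon Ck/2$. Suppose that, for all $t$,*

$$|e_t|\le\min\{kP/2,\ \rho/2\},\qquad \Big|\sum_{\tau\le t}e_\tau\Big|\le\rho/2.$$

*Then the devices can jointly take the flows $e_t$ with at most $k+\frac{2}{\varepsilon C}\sum_t|e_t|$ switches, while each obeys (2) and stays within $\varepsilon C$ of its initial SoC.*

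**Proof.** One half of the devices shares the positive flows equally, and the other half shares the negative flows. Let $a$ and $b$ be the net energy gained so far by the currently charging and discharging half. Exchange the roles whenever $a-b\ge\rho$.

Each interval raises $a-b$ by $|e_t|$, and an exchange reverses its sign. Thus $|a-b|\le3\rho/2$ and $|a+b|\le\rho/2$, which gives $|a|,|b|\le\rho$. There are at most $\sum_t|e_t|/\rho$ exchanges. Each of them, and the initial assignment of roles, costs at most $k$ switches. □

For the second lemma, we generalize the objective. A *priced instance* has rational data, and its devices are divided into $g$ groups. The members of a group $G$ share:

- a power limit;
- an SoC range, which is an interval of length $C_G$;
- a price per switch in $\{0,1,\infty\}$;
- a nonnegative price per unit of throughput.

**Lemma 5.** *Let $0<\delta\le1/2$, and let a priced instance of length $n$ have a feasible schedule of finite cost $\Phi$. In time $\exp((g\delta^{-1}\log n)^{O(1)})$, one can compute a schedule of cost at most $\Phi$ that satisfies (1) and (2), together with levels $\ell_{i,t}$ in the SoC ranges, such that for all groups $G$, all $i\in G$ and all $t\le t'$,*

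$$|\ell_{i,0}-x_{i,0}|\le\delta C_G, \tag{4}$$

$$|(\ell_{i,t'}-\ell_{i,t})-(x_{i,t'}-x_{i,t})|\le\delta C_G+\delta\sum_{t<\tau\le t'}|s_{i,\tau}|, \tag{5}$$

$$\Big|\sum_{j\in G}(\ell_{j,t}-x_{j,t})\Big|\le\delta|G|C_G. \tag{6}$$

**Proof.** In this proof, we measure each device in units that make its range $[0,1]$. Constraints (1) and (2) and the prices are converted accordingly. Arrange the intervals as the leaves of a balanced binary tree with at most $H=\lceil\log_2T\rceil+1$ levels. Each tree node represents a period $(t,t']$. Put $w=\delta/(20H)$.

*Labels.* A *label* $(\ell,\mu,\ell',\mu',d)$ describes one device over one period. It consists of initial and final levels, which are multiples of $w$ in $[0,1]$, initial and final modes, and a displacement $d\in[-1,1]$. The displacement is $0$ or $\pm(w/T)(1+w)^j$ for an integer $j\ge0$. We require

$$|\ell'-\ell-d|\le2w. \tag{7}$$

There are $(H/\delta)^{O(1)}$ labels. Labels for a node and its two children are *consistent* if their levels and modes agree at common times and their displacements satisfy

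$$|d-d_1-d_2|\le3w(|d_1|+|d_2|). \tag{8}$$

*Dynamic program.* A *summary* of a node records, for each group $G$, how many members have each label. It also records two multiples $y_G,y'_G$ of $w/T$. These must lie within $w|G|$ of the sums of the members' initial and final levels, respectively.

The value of a summary at a leaf is the minimum cost of flows for that interval, with a switch charged whenever $\mu\ne\mu'$. The flows must satisfy (1), (2), $\mu'_is_i\ge0$ and

$$|d_i-s_i|\le w|d_i|+w/T,\qquad \Big|y'_G-y_G-\sum_{i\in G}s_i\Big|\le|G|w/T. \tag{9}$$

This is an LP.

At an inner node, the value is the least total value of two child summaries that fit it. They fit if the numbers $y$ agree at common times and, in each group, the three multisets of labels can be arranged into consistent triples. We test this by enumerating the number of triples of each kind.

At the root, we take a cheapest summary that matches the initial data. Its initial levels and modes must be those of the devices, with the SoCs rounded down to multiples of $w$. Each $y_G$ must be within $|G|w/T$ of the initial total of $G$.

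All enumerations have size $(IT/w)^{g(H/\delta)^{O(1)}}$, which gives the running time.

*The value is at most $\Phi$.* Take the given schedule. Round each SoC down to a multiple $\ell$ of $w$, and also down to a multiple $\hat x$ of $w/T$. Let $y_G$ be the group total of $\hat x$. For each device and period, round the change $z$ of $\hat x$ toward zero to a displacement $d$. Then $|d|\le|z|$ and $|z-d|\le w|d|$. These inequalities give (7)–(9), so we obtain fitting summaries of total value at most $\Phi$.

*Recovering a schedule.* Members of a group are interchangeable at every leaf. We can therefore assign labels to actual devices from the root downward, following the triples, and read the flows from the leaves. This defines $\ell_{i,t}$ and a schedule of cost at most $\Phi$. Condition (4) holds at the root. Summing the second part of (9) bounds the left side of (6) by $3w|G|$.

For (5), fix a device. By induction on (8), the displacement at a node of height $j$ differs from the sum of its leaf displacements by at most $(1+3w)^j-1\le6wH$ times the sum of their absolute values. Any period $(t,t']$ is a disjoint union of at most $2H$ tree nodes. Let $V$ be the throughput in this period. By (9), its absolute leaf displacements sum to some $\sigma\le2V+2w$. By (7) and (9), the left side of (5) is then at most

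$$4wH+6wH\sigma+w\sigma+w\le20wH(1+V)=\delta(1+V).\qquad\square$$

The schedule of Lemma 5 may violate (3) badly for a device with many cycles. However, (5) shows that a small relative change of its flows repairs this, and (6) keeps the total correction bounded.

### 4.2. Algorithm

Assume $\varepsilon\le1/5$, and put $\delta=\varepsilon^3/16$ and $\nu_0=\lceil4\delta^{-2}\ln(8T)\rceil$.

First round all $P_i$ and $C_i$ up to powers of $1+\varepsilon$. Then raise each $x_{i,0}$ to the next multiple of $\varepsilon C_i$ and multiply $C_i$ by $1+\varepsilon$. Feasible flows stay feasible. Conversely, margin $O(\varepsilon)$ in the rounded instance implies margin $O(\varepsilon)$ in the original one.

Devices with equal ratings now form a *class*. Those that also agree in initial SoC and mode form a *type*. There are $(\varepsilon^{-1}\log(2\Delta))^{O(1)}$ types.

A *plan* turns the rounded instance into a priced instance. In each class, with ratings $P$ and $C$, it declares some devices *steady*. These form one group with switch price $\infty$. Let $\nu$ be the number of remaining devices in the class.

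- If $\nu\le\nu_0$, each of them forms its own group, with switch price 1.
- If $\nu>\nu_0$, a *reserve* of $k=2\lceil\varepsilon^2\nu\rceil\le4\varepsilon^2\nu$ of them is withdrawn. The others form one group, the *pool*, with power $(1+\varepsilon)P$, range $[-\varepsilon C,(1+\varepsilon)C]$ and switch price 1.

Each reserve is replaced by a *virtual device* in a group of its own. It has power $\delta\nu P$, range $[-\delta\nu C,\delta\nu C]$, initial SoC zero, switch price 0 and throughput price $2/(\varepsilon C)$. All other throughput prices are zero.

**Algorithm 1** Minimizing charging cycles with a margin.

1. Enumerate all plans, up to exchanging devices of the same type.
2. Run the algorithm of Lemma 5 on each plan, and discard the plans on which it fails.
3. Correct the flows of the pool devices by (10) below.
4. Give the virtual flows and the balance of these corrections to the reserves, using Lemma 4.
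5. Return the schedule with the fewest switches.

**Theorem 6.** *For any number of devices and any $\varepsilon\in(0,1]$, a schedule that is feasible with margin $\varepsilon$ and has at most $(1+\varepsilon)\mathrm{OPT}$ switches can be computed deterministically in time $\exp((\varepsilon^{-1}\log(n\Delta))^{O(1)})$.*

**Proof.** We prove margin $O(\varepsilon)$ and factor $1+O(\varepsilon)$ with absolute constants. Rescaling $\varepsilon$ then gives the statement. A plan is specified by a constant number of counts per type and has at most $\nu_0+3$ groups per class. This gives the running time.

*Step 1: some plan is cheap.* Take an optimal schedule $s^*$ of the original instance, and declare the devices that never switch steady. The numbers $\nu$ then sum to at most OPT.

Consider a class with $\nu>\nu_0$ remaining devices. They make $K\ge\nu$ switches and have total throughput $V\le2CK$. Choose the reserve uniformly at random. Put $\omega_i=0$ on the reserve and $\omega_i=\nu/(\nu-k)\le1+\varepsilon$ on the pool. Pool devices run $\omega_is^*_{i,t}$, which respects their limits and preserves their switches. The virtual device runs $\sum_i(1-\omega_i)s^*_{i,t}$, so (1) is preserved.

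Hoeffding's inequality for sampling without replacement [18] gives, for any numbers $a_i\in[-1,1]$,

$$\Pr\Big[\Big|\sum_i(1-\omega_i)a_i\Big|>\delta\nu\Big]\le2e^{-(\nu-k)\delta^2/2}<\frac1{4T}.$$

Apply this for every $t$ to $a_i=s^*_{i,t}/P$ and to $a_i=(x^*_{i,t}-x_{i,0})/C$. The virtual device thus respects its limits with probability above $1/2$.

Since $\mathbb E|1-\omega_i|=2k/\nu$, Markov's inequality bounds its throughput by $4kV/\nu\le32\varepsilon^2CK$ with probability at least $1/2$. Some reserve has both properties. Choosing such a reserve in each of these classes gives a plan with a feasible schedule of cost $\Phi\le(1+64\varepsilon)\mathrm{OPT}$.

*Step 2: every output has margin $O(\varepsilon)$.* Consider the output of Lemma 5 for any plan. A device that is alone in its group stays within $\delta C_G$ of its range by (6). A steady device has monotone SoC, so (5) bounds its throughput by $3C$. By (4) and (5), it stays within $5\delta C$ of its levels. These devices keep their flows.

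For a pool device, omit the index $i$ and let $V_t=\sum_{\tau\le t}|s_\tau|$. As in the usual construction of a Lipschitz extension, put

$$z_t=x_t+\min_{0\le\tau\le T}\big(\ell_\tau-x_\tau+\delta|V_t-V_\tau|\big),\qquad \tilde s_t=z_t-z_{t-1}. \tag{10}$$

Then $|\tilde s_t-s_t|\le\delta|s_t|$, so the corrected flows $\tilde s_t$ have the same signs as before. Moreover, $\ell_t-\delta C_G\le z_t\le\ell_t$ by (5). By (4), the corrected SoC $x_0+z_t-z_0$ lies within $2\delta C_G$ of $\ell_t$. Here $C_G\le2C$, so the device has margin $O(\varepsilon)$.

The reserve takes the flow $e_t$ that equals the virtual flow plus $\sum_{i\in G}(s_{i,t}-\tilde s_{i,t})$. This restores (1) exactly. We have $|e_t|\le3\delta\nu P$. In any partial sum of $e$, the virtual device contributes at most $2\delta\nu C$ in absolute value. By (6), the pool contributes at most $3\delta\nu C_G$. Hence

$$\Big|\sum_{\tau\le t}e_\tau\Big|\le8\delta\nu C=\varepsilon^3\nu C/2\le\rho/2.$$

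Since $P\le C$, all hypotheses of Lemma 4 hold.

*Step 3: counting switches.* Use the plan of Step 1. If a pool makes $K'$ switches, its corrected throughput is at most $3C(K'+\nu)$. Its uncorrected throughput is then at most $6C(K'+\nu)$. By Lemma 4, the switches of its reserve exceed the cost of the virtual device by at most

$$k+\frac{2\delta}{\varepsilon C}\cdot6C(K'+\nu)\le\varepsilon^2K'+5\varepsilon^2\nu.$$

The total number of switches is therefore at most $(1+\varepsilon^2)\Phi+5\varepsilon^2\mathrm{OPT}\le(1+O(\varepsilon))\mathrm{OPT}$. □

## 5. Minimization of Charging Cycles for a Fixed Number of Devices

From here on, $I$ is fixed and (1)–(3) must hold exactly. We round a certificate of feasibility in place of the schedule, and spend a few extra switches to make room for the rounding. Write $x_t$ for the vector of SoCs. Let $D=\{0,1\}^I\cup\{0,-1\}^I$ and $W=|D|$.

### 5.1. Key Observations

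**Definition 7.** A *piece* $\pi=(t,t',\mu,E)$ consists of times $t<t'$, modes $\mu\in\{-1,1\}^I$ and a set $E$ of *exceptions* $(i,\tau)$. Its schedules cover $(t,t']$, start at any SoC allowed by (3), satisfy (1)–(3), and have $\mu_is_{i,\tau}\ge0$ for all $(i,\tau)\notin E$. We only consider pieces that have a schedule. For $a,b\in D$, put

$$M_\pi(a,b)=\max\,(b\cdot x_{t'}-a\cdot x_t),$$

where the maximum is over these schedules. A piece is *plain* if $E$ is empty, and *open* if $E$ contains all pairs. For an open piece, we write $U_{t,t'}$ for $M_\pi$.

The schedules of a piece are the circulations in a network. It has a root and, for each interval $\tau$, a hub and device nodes $(i,\tau)$. Its arcs are as follows.

- The arc from the root to the hub carries $\sum_is_{i,\tau}$.
- A *converter arc* from the hub to $(i,\tau)$ carries $s_{i,\tau}$.
- A *storage arc* from $(i,\tau)$ to $(i,\tau+1)$ carries $x_{i,\tau}$.
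- Arcs from the root to $(i,t+1)$ and from $(i,t')$ to the root carry the initial and final SoC.

All constraints are integer bounds on arcs, so all $M_\pi(a,b)$ are integers. There are at most $N/2$ arcs, where $N=2(3I+1)T$.

**Lemma 8.** *Let consecutive pieces $\pi_1,\dots,\pi_m$ cover the horizon. Suppose numbers $p_j(a)$ satisfy $p_0(a)=a\cdot x_0$, $p_j(0)=0$ and*

$$p_j(b)-p_{j-1}(a)\le M_{\pi_j}(a,b) \tag{11}$$

*for all $j$ and all $a,b\in D$, where only $b=0$ is required for $j=m$. Then some feasible schedule conforms to all the pieces.*

**Proof.** Join the networks, with one common root. Before each piece, insert one junction node per device. It receives the final SoC of the previous piece, or the fixed flow $x_{i,0}$ from the root, and supplies the initial SoC of this piece.

Suppose there is no circulation. By Hoffman's theorem [19], some node set has negative net inflow for every choice of arc values within the bounds. Passing to the complement if necessary, we get a set $X$ without the root and a sign $\sigma$ such that $\sigma$ times the net inflow of $X$ is always negative.

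Let $a_j$ be $\sigma$ times the indicator vector of the junctions before $\pi_{j+1}$ that lie in $X$, and let $a_m=0$. In each piece, choose a schedule attaining $M_{\pi_j}(a_{j-1},a_j)$. Flow is conserved except at the junctions and the root. So $\sigma$ times the net inflow of $X$ equals

$$a_0\cdot x_0+\sum_{j=1}^mM_{\pi_j}(a_{j-1},a_j).$$

By (11), this is at least $p_m(0)=0$, a contradiction. □

Opening a long piece can cost arbitrarily many switches. However, a constant number of exceptions already recovers a polynomial fraction of the benefit. Put $q=W^2(4I(I+1)+2)$.

**Lemma 9.** *Let $x^*$ be a schedule of the plain piece $(t,t',\mu,\emptyset)$, and put $\varphi^*(a,b)=b\cdot x^*_{t'}-a\cdot x^*_t$. There is a piece $\pi=(t,t',\mu,E)$ with $|E|\le q$ such that, for all $a,b\in D$,*

$$M_\pi(a,b)-\varphi^*(a,b)\ge\big(U_{t,t'}(a,b)-\varphi^*(a,b)\big)/N.$$

**Proof.** Fix $a,b$ with $R=U_{t,t'}(a,b)-\varphi^*(a,b)>0$. In the open network, the difference between a maximizer and $x^*$ decomposes into at most $N/2$ simple residual cycles. The objective has coefficients $0,\pm1$ and involves only arcs at the root, so a cycle gains at most two per unit. Hence some cycle gains at least one per unit and has residual capacity at least $R/N$.

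Keep its two arcs at the root. Join their other ends by a simple path that avoids the root, has residual capacity at least $R/N$, and uses as few converter arcs as possible.

A *run* of this path is a maximal sequence of storage arcs. It belongs to one device and goes forward or backward in time. Each $x^*_{i,\tau}$ is monotone in $\tau$, so the storage arcs of a device that are usable in a given direction are consecutive. Therefore, among two runs with the same device and direction, the later one cannot end ahead of the start of the earlier one, in that direction. Otherwise, the path could stay on this device and save converter arcs.

Suppose one device has $I+2$ forward runs. In path order, their starting times then satisfy $\tau_1>\dots>\tau_{I+2}$. Between runs $j$ and $j+1$, some backward run passes from time $\tau_j+1$ to time $\tau_j$. Two of these $I+1$ backward runs belong to the same device, and they violate the property just shown. The same argument applies with the directions exchanged.

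There are thus at most $2I(I+1)$ runs. At most two converter arcs lie between consecutive runs or at either end of the path, giving at most $4I(I+1)+2$ in all. Once these are exceptions, we can send $R/N$ around the cycle. Take the union of these exceptions over all $a,b$. □

### 5.2. Algorithm

We show that some nearly optimal sequence of pieces has a certificate (11) with all values in a set of polynomial size.

Fix the modes of an optimal schedule. By network integrality, an integer feasible schedule $x^*$ conforms to them. Let $0=t_0<\dots<t_m=T$ delimit the maximal periods of constant modes, so that $m-1\le\mathrm{OPT}$. Let $\pi_j$ be the corresponding plain pieces.

Define a layered graph with the nodes $(j,a)$, for $0\le j<m$ and $a\in D$, and the node $(m,0)$. A node is a *terminal* if $j=0$ or $a=0$. Its *value* is $v(j,a)=a\cdot x^*_{t_j}$. *Stage* $j$ consists of all edges $e$ from a node $u=(j-1,a)$ to a node $u'=(j,b)$. Such an edge has the integer slacks

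$$r_e=M_{\pi_j}(a,b)-v(u')+v(u),\qquad R_e=U_{t_{j-1},t_j}(a,b)-v(u')+v(u),$$

with $0\le r_e\le R_e$.

We will apply Lemma 9 to a set $F$ of stages. Put $c_e=R_e$ on these stages and $c_e=r_e$ elsewhere. Also put

$$L=\lceil2qW^2/\varepsilon\rceil,\qquad h=2L\cdot5^W.$$

**Definition 10.** Fix $F$ and a scale $\theta\ge0$.

- An edge is *rigid* if $R_e\le\theta$.
- A *link* is an edge with $r_e\le\theta$, or a directed path of rigid edges.
- The *depth* of a node is the least number of links, traversed in either direction, that join it to a terminal.
- A node is *live* if it is a terminal or lies on a directed path between terminals with all $c_e\le\theta$.

Let $\mathcal G$ consist of the live nodes and the edges with $c_e\le\theta$ between them. For an interval $J$ of layers, let $\mathcal G[J]$ be its restriction to $J$. A *crossing* is a directed path from the first to the last layer of $J$. A *tube* is an undirected component of some $\mathcal G[J]$ that has no terminal and in which every crossing has at least $L$ nonrigid edges.

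Nodes that are not live will tolerate rounding at scale $\theta$. Nodes of small depth will have values close to a short sum of known numbers. The next two lemmas eliminate all other nodes.

**Lemma 11.** *If a live node has depth at least $h$, then there is a tube.*

**Proof.** On $\mathcal G$, depths are finite, vanish at the terminals, and differ by at most one along an edge. A *band* is a set of consecutive positive integers. It is *spanned in $J$* if the depths along some undirected path of $\mathcal G[J]$ include all its elements.

We prove the following claim by induction on $k$: a tube exists if some band $\mathcal B$ of size $2L\cdot5^k$ is spanned in some $J$, and each layer of $\mathcal G[J]$ has at most $k$ nodes with depth in $\mathcal B$. The lemma is the case $k=W$ with $\mathcal B=\{1,\dots,h\}$. For $k=0$, the hypothesis is impossible.

For $k\ge1$, divide $\mathcal B$ into five equal consecutive bands $\mathcal B_1,\dots,\mathcal B_5$. Take a path $Q$ in $\mathcal G[J]$ whose set of depths is exactly $\mathcal B_2\cup\mathcal B_3\cup\mathcal B_4$. Let $J'$ be the interval of layers that it visits, and let $Y$ be the component of $\mathcal G[J']$ that contains it.

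*Case 1: $Y$ has a depth outside $\mathcal B$.* Then $\mathcal B_1$ or $\mathcal B_5$ is spanned in $J'$. The path $Q$ occupies a node in every layer of $J'$, with depth in $\mathcal B$ but outside this band. The induction hypothesis applies.

*Case 2: all depths of $Y$ lie in $\mathcal B$, and a crossing in $Y$ has fewer than $L$ nonrigid edges.* Any two nodes of this crossing are joined by at most $2L-1$ links. Its depths therefore miss $\mathcal B_2$ or $\mathcal B_4$. The missed band is spanned by $Q$, and the crossing occupies a node in every layer of $J'$. The induction hypothesis applies again.

In the remaining case, $Y$ is a tube. □

**Lemma 12.** *There is a set $F$ with $|F|\le W^2(m-1)/L$ such that, at every integer scale $0\le\theta\le\max_eR_e$, all live nodes have depth less than $h$.*

**Proof.** Start with $F=\emptyset$ and process the scales in decreasing order. The set of live nodes only shrinks as $\theta$ decreases or $F$ grows, and depths do not depend on $F$.

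While a live node has depth at least $h$, take a tube $Y$ in some $\mathcal G[J]$. Since $Y$ is a component without terminals, every directed path of $\mathcal G$ between terminals that meets $Y$ contains a crossing in $Y$.

For $u\in Y$, let $f(u)$ be the least number of nonrigid edges on a directed path in $Y$ from the first layer of $J$ to $u$. For $k=1,\dots,L$, let $F_k$ be the set of stages containing an edge of $Y$ along which $f$ rises from $k-1$ to $k$. Such edges are nonrigid, and every crossing in $Y$ contains one for each $k$.

A stage lies in at most $W$ of the sets $F_k$, and $J$ contains at most $|Y|$ stages. Hence some $F_k$ has size at most $W|Y|/L$. Adding it to $F$ removes an edge from every crossing in $Y$, so no node of $Y$ stays live.

Charge $W/L$ to each node of $Y$. Over the whole process, each of the at most $W(m-1)$ nonterminal nodes is charged at most once. □

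An *anchor* is a sum of at most $h$ numbers of the form $a\cdot x_0$ or $\pm M_\pi(a,b)$, where $a,b\in D$ and $\pi$ is any plain or open piece. Put $\eta=1/(NT)$ and

$$\Gamma=\Big\{z+k\eta2^l:\ z\text{ an anchor},\ \ k,l\in\mathbb Z,\ \ |k|\le2(hT+1)/\eta,\ \ 1\le2^l\le4\sum_iC_i\Big\}.$$

There are $O(T^2)$ plain and open pieces. So $\Gamma$ can be computed in time $n^{O(1/\varepsilon)}$ without knowing $x^*$.

**Lemma 13.** *Take $F$ from Lemma 12, and replace each $\pi_j$ with $j\in F$ by the piece from Lemma 9. The resulting pieces satisfy the hypothesis of Lemma 8 with all $p_j(a)\in\Gamma$.*

**Proof.** Let $\alpha(u)$ be the least $\theta\ge0$ for which a directed path with all $c_e\le\theta$ leads from a terminal to $u$. Define $\beta(u)$ likewise for paths from $u$ to a terminal. Put $\lambda(u)=\max\{\alpha(u),\beta(u)\}$. This is an integer, at most $\max_eR_e\le4\sum_iC_i$, and it is zero at terminals. The node $u$ is live at scale $\lambda(u)$, so its depth at that scale is less than $h$.

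Along a link at scale $\theta$, the change of $v$ is within $T\theta$ of some $M_\pi(a,b)$ with $\pi$ plain or open. For an edge with $r_e\le\theta$, this is immediate. For a rigid path from $(j,a)$ to $(j',b)$, we have

$$0\le U_{t_j,t_{j'}}(a,b)-v(j',b)+v(j,a)\le\sum_eR_e\le T\theta.$$

The first inequality holds because $x^*$ is feasible. The second follows by restricting a maximizer to the individual stages. Consequently, $v(u)$ is within $hT\lambda(u)$ of an anchor.

For $u$ in layer $j$, put $\xi(u)=(m-j)\alpha(u)-j\beta(u)$. We choose $p(u)\in\Gamma$ with

$$v(u)+\eta\xi(u)\le p(u)\le v(u)+\eta\big(\xi(u)+\lambda(u)\big). \tag{12}$$

If $\lambda(u)=0$, then $v(u)$ is an anchor and $p(u)=v(u)$. This gives the required values at the terminals. Otherwise, take $l$ with $2^l\le\lambda(u)<2^{l+1}$. The interval in (12) has length at least $\eta2^l$ and lies within $(hT+1)\lambda(u)$ of an anchor, so it meets $\Gamma$.

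Now let $e$ be an edge of stage $j$ from $u$ to $u'$. Extending paths by $e$ gives

$$\alpha(u')\le\alpha(u)+c_e,\qquad\beta(u)\le\beta(u')+c_e,\qquad\lambda(u')\le\alpha(u)+\beta(u')+c_e.$$

The first two inequalities imply $\xi(u')-\xi(u)\le(m-1)c_e-\alpha(u)-\beta(u')$. Together with the third and (12), this yields

$$p(u')-p(u)\le v(u')-v(u)+\eta mc_e\le v(u')-v(u)+c_e/N.$$

This implies (11), by the definition of $r_e$ if $j\notin F$ and by Lemma 9 if $j\in F$. □

**Algorithm 2** Minimizing charging cycles without a margin.

1. Form the states $(t,\mu,p)$ with $0<t<T$, $\mu\in\{-1,1\}^I$, $p\in\Gamma^D$ and $p(0)=0$. Add an initial state, with the initial modes and $p(a)=a\cdot x_0$, and a final state at time $T$.
2. For each piece $(t,t',\mu',E)$ with $|E|\le q$, add an arc from $(t,\mu,p)$ to $(t',\mu',p')$ whenever (11) holds for $p$ and $p'$. If $t'=T$, test only $b=0$ and lead the arc to the final state.
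3. Let the length of this arc be $2|E|$ plus the number of devices with $\mu_i\ne\mu'_i$.
4. Find a shortest path from the initial to the final state, and solve an LP for a schedule that conforms to its pieces.

**Theorem 14.** *For every fixed $I$ and every $\varepsilon\in(0,1]$, Algorithm 2 returns a feasible schedule with at most $(1+\varepsilon)\mathrm{OPT}$ switches in time $n^{O(1/\varepsilon)}$. The constant in the exponent depends only on $I$.*

**Proof.** By Lemma 8, every path from the initial to the final state yields a feasible schedule. An exception adds at most two sign changes, so the number of switches is at most the length of the path. By Lemmas 12 and 13, there is a path of length at most

$$\mathrm{OPT}+2q|F|\le\mathrm{OPT}+2qW^2(m-1)/L\le(1+\varepsilon)\mathrm{OPT}.$$

There are $n^{O(1/\varepsilon)}$ states and polynomially many pieces, and each $M_\pi(a,b)$ is the value of an LP. □

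## 6. Conclusions and Discussion

For lossless devices and a known load, charging cycles can be minimized to within any fixed relative error in two settings. With a fixed number of devices, this takes polynomial time and respects every constraint. With any number of devices, it takes time quasi-polynomial in $n$ and $\Delta$ and uses an arbitrarily small margin on the ratings. By Theorem 1, the margin cannot be removed from the latter result unless NP has quasi-polynomial time algorithms. By Theorem 2, the exponent of the former has the best possible order in $\varepsilon$ under ETH.

Neither algorithm is meant to be run as stated. The exponent of Algorithm 2 is doubly exponential in $I$, and Algorithm 1 enumerates very large tables. Its repair step, however, is simple and applies to the output of any planning method that achieves (4)–(6).

It remains open whether Theorem 6 holds with a polynomial running time, or without the dependence on $\Delta$. Our proofs also rely on conservation of energy and on knowing the load. They do not cover conversion losses, self-discharge or prediction errors.

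## Abbreviations

- ETH: Exponential time hypothesis
- LP: Linear program
- SoC: State of charge
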